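# Approximability of semi-open queueing networks with backordering

Claude

*Autonomous unpublished manuscript*

### For lines, a randomised polynomial-time scheme under non-decreasing service rates and PSPACE-hardness under general ones

**Abstract.** In a semi-open queueing network (SOQN), each customer holds one of $N$ resources while passing through $J$ exponential nodes with queue-dependent service rates. If customers who find no resource are lost, the system has product form and can be solved in polynomial time. If they wait in an external queue ("backordering"), the matrix-geometric method needs exponentially many phases. We ask whether the mean external queue length can nevertheless be approximated efficiently.

For non-decreasing service rates, we give a randomised algorithm with any prescribed relative error $\delta$. Its running time is polynomial in the input length, in $1/\delta$ and in the largest mean hitting time of the routing chain. The last quantity equals $J+1$ for nodes in series (a line). The guarantee holds at every stable load, even if waiting is exponentially rare or the load is exponentially close to one. The algorithm rests on an exact formula which links backordering to lost customers.

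For general service rates, approximation within a factor $2^{\ell^{1-\gamma}}$ is PSPACE-hard for every $\gamma>0$, where $\ell$ is the binary input length. This holds already for lines at load $1/2$.

*MSC 2020 Subject Classification:* 60K25, 90B22, 68Q17, 68W25

*Keywords:* semi-open queueing network, backordering, lost customers, approximation scheme, PSPACE-hardness, robotic mobile fulfilment system

## 1 Introduction

Open and closed exponential queueing networks are easy to evaluate, because their steady states have product form. A semi-open queueing network (SOQN) combines the two: customers come from outside, but each needs a resource from a finite pool in order to enter. The resources may be pallets, kanban cards or warehouse robots. Once customers wait for a resource, the product form is lost. Surveys are given by Jia and Heragu [14] and Roy [20].

Three kinds of method are in use.

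- The matrix-geometric method can be run in a number of arithmetic operations polynomial in the number of phases [9]. An SOQN with $N$ resources and $J$ nodes has $\binom{N+J-1}{N}$ phases.
- Aggregation replaces the inner network by one node [2, 6]. It is fast, but its accuracy cannot be chosen.
- Direct simulation is slow when waiting is rare, and also close to the stability boundary.

Otten, Krenzler, Xie, Daduna and Kruse [18] met these difficulties when sizing a robot fleet. They approximate the SOQN with backordering by one with lost customers, for arbitrary queue-dependent service rates, and leave the accuracy for the external queue open.

We study the question behind their work: *can the mean external queue length $L_{\rm ex}$ be computed to a prescribed accuracy in time polynomial in both $N$ and $J$?* We know of no earlier published answer in either direction.

### 1.1 Contribution I: An approximation scheme built on lost customers

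Theorem 7 gives a randomised approximation scheme for non-decreasing service rates. This class includes single-server, multi-server and infinite-server nodes. The running time is polynomial in the input length, the inverse accuracy and a routing parameter $h$. For a line, $h=J+1$. Our bound on the number of simulated transitions depends neither on the service rates nor on the load.

The scheme writes $L_{\rm ex}$ as the loss rate of the lost-customers system, times the extra waiting caused by keeping one lost customer. This identity is an instance of the perturbation formula for Markov chains [21], which also underlies van Dijk's Markov reward approach [23]. The main new step is to show that the extra waiting is essentially complete after polynomially many transitions. Loads very close to one are handled by a heavy-traffic estimate with polynomial constants.

The closest algorithmic result known to us is that of Kijima and Matsui [16]. It treats closed networks, whose steady state is explicit.

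### 1.2 Contribution II: Hardness for general service rates

Theorem 9 shows that monotonicity cannot be dropped. In the model of [18], approximating $L_{\rm ex}$ is PSPACE-hard, even within a nearly exponential factor and even for a line at load $1/2$. Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, no deterministic polynomial-time method has a useful worst-case error bound for that model. By contrast, its stability condition and its throughputs are computable in polynomial time [18].

Earlier hardness results concern optimal control of multiclass networks [19], constrained random walks [10] and Markov chains described by circuits [4]. Our instances have one customer class, no control and no routing choice.

### 1.3 Structure of the paper

Section 2 describes the model and derives the exact formula. Section 3 develops the approximation scheme and applies it to the number of robots. Section 4 proves hardness, and Section 5 concludes. The heavy-traffic estimate is proved in Appendix A.

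### 1.4 Notation and preliminaries

We write $\mathbf e_j$ for a unit vector and $|n|$ for the sum of the entries of $n$. The mean of a function $F$ under a distribution $\alpha$ is $\alpha F$. Markov kernels act on functions to their right and on distributions to their left. The letter $C$ denotes absolute constants, which may change from line to line.

An instance lists the arrival rate, the routing matrix and all $NJ$ service rates as binary rationals. Its length is $\ell\ge NJ$.

## 2 SOQN with backordering

### 2.1 Description of the model

Customers arrive in a Poisson stream of rate $\lambda>0$. At most $N$ of them may be in the inner network, which has nodes $1,\dots,J$. The others wait in the external queue.

Node $j$ completes services at rate $\nu_j(n_j)>0$ when it holds $n_j\ge1$ customers, and $\nu_j(0)=0$. Routing follows an irreducible stochastic matrix $(r(i,j))$ on $\{0,\dots,J\}$. Node $0$ is the resource pool, and $r(0,0)=0$. A *line* has the route $0\to1\to\dots\to J\to0$.

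Let $h$ be the largest mean number of steps that the routing chain needs to go from $i$ to $j$, taken over all $i,j$. For $i=j$ we use the return time. Then $h\ge2$, and a customer visits any given node with probability at least $1/h$.

A state is a pair $s=(k,n)$, where $k$ is the external queue length and $n$ is the vector of inner queue lengths. We call it *full* if $|n|=N$. Only full states can have $k>0$.

Let $T$ be the Markov kernel of one arrival. For $n_j>0$, let $S_j$ be the kernel of one service completion at node $j$, including the admission it may trigger. The generator is
$$Q=\lambda(T-I)+\sum_j\nu_j(n_j)(S_j-I),$$
and $P_t$ is its semigroup. The number of admissions caused by two events does not depend on their order. Hence
$$TS_j=S_jT\quad(n_j>0),\qquad S_iS_j=S_jS_i\quad(i\ne j,\ n_i,n_j>0).\tag{1}$$

### 2.2 Stability network

Let $\eta$ be the invariant vector of the routing matrix with $\eta_0=1$. For $0\le m\le N$ put
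$$w(n)=\prod_{j}\prod_{i=1}^{n_j}\frac{\eta_j}{\nu_j(i)},\qquad G_m=\sum_{|n|=m}w(n),\qquad \theta_m=\frac{G_{m-1}}{G_m},$$
with $\theta_0=0$. Let $\alpha_m$ be the distribution $w(n)/G_m$ on the states $(0,n)$ with $|n|=m$. The convolution algorithm [5] computes the $G_m$ in polynomial time. Its tables also allow exact sampling from $\alpha_m$, one coordinate at a time.

We have $\alpha_m(n)\nu_j(n_j)=\theta_m\eta_j\alpha_{m-1}(n-\mathbf e_j)$. Together with the traffic equations, this gives
$$\alpha_m\sum_j\nu_j(S_j-I)F=-\theta_m\,\alpha_{m-1}(T-I)F,\qquad 1\le m\le N.\tag{2}$$

In the *stability network*, every departing customer is replaced at once. It is a closed network with steady state $\alpha_N$ and throughput $\theta:=\theta_N$. The SOQN is stable if and only if $\lambda<\theta$; see [17] and [18, Proposition 1]. We assume this throughout and write
$$\rho=\lambda/\theta,\qquad \varepsilon=1-\rho.$$
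The steady state of the SOQN is $\pi$, and $L_{\rm ex}=\pi k$.

Let $D_t$ count the departures from the stability network, and define
$$u(n)=\lim_{t\to\infty}\big(E_nD_t-\theta t\big).$$
Then $D_t+u(n_t)-\theta t$ is a martingale, and $\alpha_Nu=0$.

Call a function *tame* if it is $O(y^k)$ for every $y>1$. On $\{k\ge1\}$, the function $k-u(n)$ has drift $\lambda-\theta<0$, with bounded jumps and rates. So $y^{k-u(n)}$ satisfies a geometric drift condition there for all $y>1$ close to $1$. By exponential ergodicity [7], every tame $c$ has a tame *bias function*
$$F_c=\int_0^\infty(P_tc-\pi c)\,dt,\qquad QF_c=\pi c-c.\tag{3}$$
Also, $\pi QF=0$ for every tame $F$.

The next lemma corrects a quadratic test function by $u$. This is a known device; see, for example, Grosof et al. [12].

**Lemma 1.** *Let $U=\max u-\min u$. Then $L_{\rm ex}\le\rho(1+U)/\varepsilon$.*

*Proof.* Shift $u$ so that $0\le u\le U$. Let $V=k^2-2ku(n)$, with $V=0$ when $k=0$. Let $d(n)=\sum_j\nu_j(n_j)r(j,0)$ be the departure rate.

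In $QV$, the terms proportional to $k$ add up to $-2k(\theta-\lambda)$. Apart from these, an arrival contributes at most $1$ and a departure at most $1+2U$. Hence
$$QV\le-2k(\theta-\lambda)+\lambda+(1+2U)d.$$
Take steady-state means and use $\pi d=\lambda$. ∎

### 2.3 SOQN with lost customers

Suppose that customers who find the pool empty are lost, and keep the arrival rate $\lambda$. The steady state of this system is $\mu=\sum_{m=0}^N\mu_m\alpha_m$, where $\mu_m$ is proportional to $\lambda^mG_m$. Its loss probability is
$$B(\lambda)=\frac{\lambda^NG_N}{\sum_{m=0}^N\lambda^mG_m}.$$

For the system with backordering, define
$$\psi(t)=\alpha_N(T-I)P_tk,\qquad \Delta=\int_0^\infty\psi(t)\,dt=\alpha_N(T-I)F_k .$$
Thus $\Delta$ is the expected additional waiting time, summed over all customers, caused by one extra arrival to a network with distribution $\alpha_N$.

**Proposition 2.** *For arbitrary service rates, $L_{\rm ex}=\lambda B(\lambda)\,\Delta$.*

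*Proof.* By (2) and $\theta_m\mu_m=\lambda\mu_{m-1}$, the sum $\sum_m\mu_m\alpha_mQF$ telescopes to $\lambda\mu_N\alpha_N(T-I)F$. For $F=F_k$ this sum equals $L_{\rm ex}$, by (3) and $\mu k=0$. ∎

The factor $B(\lambda)$ may be exponentially small, but it is known exactly. Only $\Delta$ has to be estimated.

## 3 Non-decreasing service rates

In this section every $\nu_j$ is non-decreasing. We use two known facts.

- **(A)** $\theta_m$ is non-decreasing in $m$ [22].
- **(B)** For $m<N$, a sample from $\alpha_{m+1}$ can be obtained from a sample $n$ of $\alpha_m$ by adding one customer at a random node, which may depend on $n$.

Fact (B) is the coupling form of Efron's theorem [8]: independent integer-valued log-concave variables, conditioned on their sum, are jointly stochastically increasing in that sum. The factors of $w$ are log-concave because the rates are non-decreasing.

### 3.1 Monotonicity

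Call a tame function $F$ *monotone* if $TF\ge F$ everywhere and $S_jF\le F$ wherever $n_j>0$. The function $k$ is monotone. By (1), if $F$ is monotone then so is $TF$.

**Lemma 3.** *Suppose that $S_jF\le F$ for all $j$. Then, for $|n|<N$ and every $j$,*
$$0\le F(0,n+\mathbf e_j)-F(0,n)\le h\,(T-I)F(0,n).$$

*Proof.* Put $f(j)=F(0,n+\mathbf e_j)-F(0,n)$ and $f(0)=0$. Then $f$ is superharmonic for the routing chain on $\{1,\dots,J\}$, so $f\ge0$. Start the chain with distribution $r(0,\cdot)$ and stop it at $j$ or $0$. This gives $\sum_ir(0,i)f(i)\ge f(j)/h$. ∎

The next lemma is a Markovian form of the known monotonicity of Jackson-type networks [1, 3].

**Lemma 4.** *If $F$ is monotone, then so are $P_tF$ and the bias function of $F$.*

*Proof.* By uniformisation, it suffices to treat $P=I+Q/\bar q$, where $\bar q\ge\lambda+\sum_j\nu_j(N)$. Put $g_i=(I-S_i)F\ge0$, with $g_i=0$ where $n_i=0$.

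Fix a state with $n_j>0$. We claim that
$$(I-S_j)(\nu_ig_i)\le\nu_i(n_i)\,g_j\qquad\text{for all }i.$$
This is clear if $i=j$ or $n_i=0$. Otherwise, a service at $j$ cannot decrease $n_i$, so it cannot decrease $\nu_i$. By (1), the left-hand side is then at most
$$\nu_i(n_i)(I-S_j)g_i=\nu_i(n_i)(I-S_i)g_j\le\nu_i(n_i)g_j.$$
Moreover, $(I-S_j)(T-I)F=(T-I)g_j\ge-g_j$. Summing gives $(I-S_j)QF\ge-\bar q g_j$, that is, $S_jPF\le PF$.

At a state that is not full, $TPF\ge PF$ now follows from Lemma 3. At a full state, an arrival leaves the service rates unchanged. There (1) gives
$$(T-I)QF=Q(T-I)F,\tag{4}$$
and hence $(T-I)PF=P(T-I)F\ge0$. ∎

### 3.2 The effect of one additional customer

**Proposition 5.** *Let $\kappa=Nh/\varepsilon$. Then*
$$\psi\ge0,\qquad \Delta\ge\frac1{2\theta},\qquad \int_0^\infty t\,\psi(t)\,dt\le\frac{\kappa^C}{\theta^2}.$$

*Proof.* Lemma 4 gives $\psi\ge0$ and $g:=(T-I)F_k\ge0$. By (3) and (4), $Qg=-1$ at full states. By optional stopping, $g$ is therefore at least the mean time to the first departure. Under $\alpha_N$, a departure occurs by time $t$ with probability at most $\theta t$. Hence $\Delta=\alpha_Ng\ge1/(2\theta)$.

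For the last bound we average (3) over product-form distributions. We do this twice: first for $c=k$, and then for the bias function of $k$.

*Step 1: level equations.* Let $c\ge0$ be monotone, and put $F=F_c$. Extend the distributions $\alpha_m$ by $\alpha_{N+i}=\alpha_NT^i$. Define
$$\beta_m=\alpha_m\quad(m\le N-1),\qquad \beta_{N-1+i}=\alpha_{N-1}T^i\quad(i\ge0),$$
and put
$$c_m=\alpha_mc,\qquad x_m=\alpha_{m+1}F-\beta_mF,\qquad y_m=\beta_m(T-I)F .$$
Fact (B) and Lemma 3, applied to $F$ and to $T^iF$, give
$$0\le x_m\le h\,y_m\qquad(m\ge0).\tag{5}$$
By the definitions,
$$\alpha_{m+1}F-\alpha_mF=\begin{cases}x_m,&m<N,\\ x_m-x_{m-1}+y_{m-1},&m\ge N.\end{cases}\tag{6}$$

Now average (3) over $\alpha_m$ and use (2). For $m>N$, first commute $T^{m-N}$ with the service terms by (1). With $y_{-1}=0$, we obtain
$$\lambda y_m-\theta_my_{m-1}=\pi c-c_m\qquad(m<N),\tag{7}$$
$$(\theta-\lambda)y_{m-1}=\lambda(x_m-x_{m-1})+c_m-\pi c\qquad(m\ge N).\tag{8}$$

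*Step 2: the upper levels.* Put $\xi=\lambda/(\lambda+\varepsilon\theta/h)<1$. From (5), (8) and $\pi c\ge0$ we get, for $m\ge N$,
$$x_{m-1}\le\xi x_m+(1-\xi)\frac{h}{\varepsilon\theta}c_m .$$
Since $F$ is tame, this may be iterated indefinitely:
$$x_{m-1}\le\frac h{\varepsilon\theta}\sum_{i\ge0}(1-\xi)\xi^ic_{m+i}.$$
The geometric weights have mean $h\rho/\varepsilon\le\kappa$. Equation (8) also gives $y_{m-1}\le(\lambda x_m+c_m)/(\varepsilon\theta)$. Consequently, if $c_m\le A(m+1)^d$ for all $m$, with $d\in\{1,2\}$, then
$$x_m,\ y_m\le\kappa^CA(m+1)^d/\theta\qquad(m\ge N-1).\tag{9}$$

*Step 3: the lower levels for $c=k$.* Here (9) holds with $A=d=1$, and $c_m=0$ for $m\le N$. Equation (8) at $m=N$ shows that $L_{\rm ex}\le\lambda x_N$.

Equation (7) reads $\lambda y_m=\theta_my_{m-1}+L_{\rm ex}$. It implies

- $y_m\le y_{m-1}+x_N$ if $\theta_m<\lambda$;
- $y_{m-1}\le y_m$ if $\theta_m\ge\lambda$.

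By (A), the first case holds on an initial range of indices and the second on the rest. Hence $y_m\le\max\{Nx_N,\,y_{N-1}\}$ for all $m<N$. With (5), (6) and (9), this gives
$$\alpha_mF_k-F_k(0,\mathbf 0)\le\kappa^C(m+1)^2/\theta\qquad(m\ge0).\tag{10}$$

*Step 4: the second application.* Let $c=F_k-F_k(0,\mathbf 0)$. This function is monotone by Lemma 4. It is non-negative, because repeated services lead from any state to the empty state.

By (10), Step 2 applies with $d=2$ and $A=\kappa^C/\theta$. Since $\alpha_N(T-I)P_tc=\int_t^\infty\psi$, we conclude from (6) and (9) that
$$\int_0^\infty t\,\psi(t)\,dt=\alpha_N(T-I)F_c\le x_N+y_{N-1}\le\kappa^C/\theta^2.\qquad∎$$

### 3.3 Heavy traffic

The bound in Proposition 5 deteriorates as $\varepsilon\to0$. The next result lets us replace a very small $\varepsilon$ by one that is only polynomially small. For a fixed network, limits of this kind are known; compare [12]. What we need is an error term that does not involve the service rates.

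**Proposition 6.** *There is a number $\sigma^2\ge0$, independent of $\lambda$, such that for $\varepsilon\le1/2$*
$$\Big|\varepsilon L_{\rm ex}-\frac{1+\sigma^2}2\Big|\le C(Nh)^5\varepsilon^{1/3}.$$

The proof is given in Appendix A.

### 3.4 Approximation of the external queue

Let $q(s)=\lambda+\sum_j\nu_j(n_j)$. A *run with parameter $K$* follows the transitions of the SOQN with backordering and is killed at rate $\theta/K$. Its *score* is the sum of
$$\frac{k}{q(s)+\theta/K}$$
over the successive states $s=(k,n)$ of the run. Only the jump chain is needed, so all arithmetic is rational.

In the algorithm, $C_1$ and $C_2$ are sufficiently large absolute integer constants.

> **Algorithm 1** (mean external queue length with relative error $\delta$)
>
> 1. Compute $G_0,\dots,G_N$, $\theta$, $\varepsilon$ and $h$.
> 2. Put $\varepsilon'=\max\{\varepsilon,(\delta/(Nh))^{C_1}\}$, $\lambda'=(1-\varepsilon')\theta$ and $K=\lceil(Nh/(\delta\varepsilon'))^{C_2}\rceil$.
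> 3. Repeat $K^7$ times, independently and with arrival rate $\lambda'$:
>    - draw $n$ from $\alpha_N$;
>    - perform one run with parameter $K$ from $(1,n)$ and one from $(0,n)$;
>    - record the first score minus the second.
> 4. Let $\widehat\Delta$ be the average of the records. Return $(\varepsilon'/\varepsilon)\,\lambda'B(\lambda')\,\widehat\Delta$.

**Theorem 7.** *Consider a stable SOQN with backordering and non-decreasing service rates, and let $0<\delta<1$. With probability at least $3/4$, Algorithm 1 returns a number between $(1-\delta)L_{\rm ex}$ and $(1+\delta)L_{\rm ex}$.*

*The expected number of simulated transitions is at most $(Nh/\delta)^C$. The expected running time is polynomial in $\ell$, $h$ and $1/\delta$. In particular, for lines the algorithm is a fully polynomial randomised approximation scheme.*

*Proof.* Primes refer to the arrival rate $\lambda'$. If $\varepsilon'\neq\varepsilon$, both numbers are at most $(\delta/(Nh))^{C_1}$. Since $(1+\sigma^2)/2\ge1/2$, Proposition 6 shows that $\varepsilon'L'_{\rm ex}$ equals $\varepsilon L_{\rm ex}$ up to a relative error $\delta/8$. By Proposition 2, it remains to show that $\widehat\Delta$ is close to $\Delta'$.

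Let $\zeta$ be an independent exponential time with mean $K/\theta$. The score of a run is the conditional mean of $\int_0^\zeta k_t\,dt$, given the killed jump chain. So a record has mean $\int_0^\infty e^{-\theta t/K}\psi'(t)\,dt$. By Proposition 5, this differs from $\Delta'$ by at most
$$\frac\theta K\int_0^\infty t\,\psi'(t)\,dt\le\frac{(Nh/\varepsilon')^C}{K\theta}\le\frac\delta8\Delta'.$$

Let $A_t$ count the arrivals. Then $\int_0^\zeta k_t\,dt\le\zeta(1+A_\zeta)$, so a record has second moment at most $CK^4/\theta^2$. The variance of $\widehat\Delta$ is therefore at most $CK^{-3}/\theta^2$. Since $\Delta'\ge1/(2\theta)$, Chebyshev's inequality bounds the sampling error by $\delta\Delta'/8$ with probability at least $3/4$. The three errors together amount to less than $\delta$.

A run involves at most $N+1+K$ customers on average, and each needs at most $h$ services on average. This bounds the number of transitions. All numbers involved have polynomial length, and a choice with rational probabilities takes expected polynomial time. ∎

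### 3.5 Application: the minimal number of robots

In the robotic mobile fulfilment system of [18, Section 5], the resources are robots and every tour has at most seven steps. If each node is visited with probability at least $p$, then $h\le7(1+1/p)$. This remains true with any number of picking and replenishment stations.

Write $W_{\rm ex}(N)=L_{\rm ex}/\lambda$ for the mean external waiting time with $N$ robots. Put $W_{\rm ex}(N)=\infty$ if that system is unstable.

**Corollary 8.** *Let the service rates be non-decreasing and given up to $N^{\max}$. Let $W>0$ be a rational target, included in the input, and let $0<\delta<1$. There is a randomised algorithm, with expected time polynomial in $\ell$, $h$ and $1/\delta$, which with probability at least $3/4$ does one of the following.*

- *It returns $N$ such that $W_{\rm ex}(N)\le(1+\delta)W$ and $W_{\rm ex}(N')>W$ for all $N'<N$.*
- *It reports correctly that no $N\le N^{\max}$ has $W_{\rm ex}(N)\le W$.*

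*Proof.* For every stable $N$, estimate $W_{\rm ex}(N)$ with relative error $\delta/3$. Taking medians of independent estimates reduces each failure probability to $1/(4N^{\max})$. Return the first $N$ whose estimate is at most $(1+\delta/3)W$, if there is one. ∎

## 4 General service rates

**Theorem 9.** *Fix $\gamma>0$. For lines with arbitrary positive service rates and $\rho=1/2$, it is PSPACE-hard to approximate $L_{\rm ex}$ within a factor $2^{\ell^{1-\gamma}}$.*

We reduce from *token jumping*, which is PSPACE-complete [13, 15]. An instance consists of a graph $(V,\mathcal E)$ and two non-empty independent sets $I_0,I_1$ of equal size. It is a yes-instance if $I_0$ can be turned into $I_1$ by exchanging one vertex at a time, with all intermediate sets independent.

Our line will have a fast state and a slow state. The external queue grows while the network is away from the fast state. The return from the slow state takes much longer in a no-instance than in a yes-instance.

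### 4.1 A puzzle with stacks

A *stack* is a column of coloured slots which is filled from the bottom. Order the edges, fix $v_0\in I_0$, and build the following stacks.

- Each edge $e$ has a stack with one slot, of colour $e$.
- Each vertex $v$ has a stack whose slots are, from the bottom, one of colour $e$ for each incident edge $e$ (in edge order), and then one of colour $v$.
- A *master stack* has the following slots, from the top:
  1. one for each edge;
  2. one for each vertex of $I_0\setminus\{v_0\}$;
  3. one of the special colour $*$;
  4. two consecutive slots for each edge, in edge order;
  5. one for each vertex outside $I_1$.

Two slots are *compatible* if they have the same colour, or if one has colour $*$ and the other has a vertex colour. A *move* takes the top token of one stack to the lowest empty slot of another. It is *legal* if the two slots are compatible. The reverse of a legal move is legal.

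The master stack has $b=3|\mathcal E|+|V|$ slots, and the other stacks have $b$ slots in total. There are $b$ tokens. In configuration $x^0$ they fill the master stack. In configuration $x^1$ they fill all other stacks.

**Lemma 10.** *Legal moves lead from $x^0$ to $x^1$ if and only if the instance is a yes-instance.*

*Proof.* Consider a yes-instance. First move group 1 to the edge stacks. Then fill the stacks of the vertices in $I_0$, using their edge tokens and groups 2 and 3.

To exchange $v$ for $v'$, move the top token of $v$ to $*$ and return the edge tokens of $v$. Then fill the edge slots of $v'$, and move the token from $*$ to the top of $v'$. When $I_1$ is reached, groups 4 and 5 fill all remaining slots, in order.

Conversely, consider a legal sequence from $x^0$ to $x^1$. The slots of an edge colour $e$ always hold exactly three tokens. Just before and just after a move involving $*$, groups 1 and 2 are empty and groups 4 and 5 are full. At these moments exactly one $e$-slot outside the master stack is occupied. So the set $I$ of vertices with full stacks is independent.

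At the same moments, the slots of colour $v$ hold $1_{\{v\in I\}}+1_{\{v\notin I_1\}}$ tokens. The number of tokens in these slots changes only in moves involving $*$. It follows that

- $I=I_0\setminus\{v_0\}$ just before the first such move;
- $I$ is the same just after one such move and just before the next;
- $I=I_1$ just after the last one.

These moves alternately add and remove one vertex. They therefore give a solution of the token jumping instance. ∎

### 4.2 Modelling as SOQN

The line has one node for each stack, with the master stack as the last node $J$. Let $b_j$ be the number of slots of stack $j$. A token is represented by $\Lambda=4b+4$ customers, and $N=\Lambda b$.

Give the $2b$ slots distinct labels $a_\sigma\in\{2,\dots,2b+1\}$. For a slot $\sigma$, put $p_\sigma(a)=1$ if $a=a_\sigma$, or if $a=\Lambda-1-a_{\sigma'}$ for some $\sigma'$ incompatible with $\sigma$. Otherwise put $p_\sigma(a)=0$.

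Then $p_\sigma$ vanishes outside $\{2,\dots,\Lambda-3\}$. Exactly one of $a$ and $\Lambda-1-a$ is at most $2b+1$. Hence
$$\sigma,\sigma'\text{ are compatible}\iff p_\sigma(\Lambda-1-a)+p_{\sigma'}(a)\le1\ \text{ for all }a.\tag{11}$$

For $0\le i\le N$, define the *energy* of node $j$ with $i$ customers by
$$\varphi_j(i)=\begin{cases}0,&i\in\{0,\Lambda,\dots,b_j\Lambda\},\\ 4+p_\sigma(a),&i=(l-1)\Lambda+a,\ 0<a<\Lambda,\ \sigma\text{ the }l\text{-th slot from the bottom of stack }j,\\ 12,&i>b_j\Lambda.\end{cases}$$
In these three cases we call the node *resting*, *active* and *overfull*. At node $J$ we change the following values, without changing this terminology:
$$\varphi_J(0)=\varphi_J(N)=-1,\qquad\varphi_J(N-1)=-5,\qquad\varphi_J(i)=2\ \text{ for }i\equiv1\ (\mathrm{mod}\ \Lambda).$$

Let $z=2^{N^c}$, where $c$ is a large integer constant. Set
$$\nu_j(i)=z^{\varphi_j(i)-\varphi_j(i-1)},\qquad\lambda=\theta/2 .$$
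The instance can be computed in polynomial time and has length $\ell=O(N^{c+2})$.

Put $H(n)=\sum_j\varphi_j(n_j)$. Then $w(n)$ is a constant multiple of $z^{-H(n)}$, and we drop the constant. Let $\Omega=\{n:|n|=N\}$. Since $J\le N$, we have $|\Omega|\le4^N$. The *fast state* is $n^0=\Lambda x^0$, and the *slow state* is $n^1=\Lambda x^1$.

On $\Omega$, the energy is $-1$ at $n^1$ and at the $J$ states with $n_J\ge N-1$. Elsewhere it is non-negative. So $G_N\le(J+2)z$, while $G_{N-1}\ge z^5$. Reading off the rates of node $J$, we obtain
$$\nu_J(N)=z^4,\qquad\nu_J(i)\le z^3\quad(i<N),\qquad\frac{z^4}{J+2}\le\theta\le z^4,\qquad\alpha_N(n^1)\ge\frac1{J+2}.\tag{12}$$

### 4.3 Hitting times in the stability network

Call a vector $m$ with $|m|=N-1$ a *passage*. It joins the states $m+\mathbf e_1,\dots,m+\mathbf e_J$. These states form a cycle of transitions, each with steady-state flow $z^{-H(m)}/G_N$. Every transition of the stability network belongs to such a cycle. Call a passage *low* if $H(m)\le9$.

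**Lemma 11.** *A chain of low passages joins $n^1$ to $n^0$ if and only if the instance is a yes-instance.*

*Proof.* Consider a move $x\to x'$, legal or not, from slot $\sigma$ of stack $i$ to slot $\sigma'$ of stack $j$. Its *segment* consists of the passages
$$m_a=\Lambda x-(a+1)\mathbf e_i+a\,\mathbf e_j,\qquad0\le a\le\Lambda-1 .$$
They join $\Lambda x$ to $\Lambda x'$. We say that $m_0,m_1$ are *near* $x$, that $m_{\Lambda-2},m_{\Lambda-1}$ are near $x'$, and that the others are *interior*.

Near passages are low. In an interior passage, node $J$ cannot hold $0$, $N-1$ or $N$ customers. Therefore
$$H(m_a)=8+p_\sigma(\Lambda-1-a)+p_{\sigma'}(a)\qquad(2\le a\le\Lambda-3).$$
By (11), the whole segment is low exactly when the move is legal. With Lemma 10, this proves the "if" part.

For the converse, note that a passage with an overfull node or with three active nodes has energy at least $10$. So a low passage has no overfull node and at most two active ones. Since $|m|\equiv-1\pmod\Lambda$, it lies on a segment.

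Consecutive passages of a chain differ by the transfer of at most one customer. From an interior passage, a transfer involving a third node creates a third active node or an overfull one. Hence a low chain can leave an interior passage only along its segment. Also, since $\Lambda\ge8$, consecutive near passages are near the same configuration.

A low chain from $n^1$ to $n^0$ starts near $x^1$ and ends near $x^0$. It changes configuration only by crossing the whole interior of a segment, and then the corresponding move is legal. Lemma 10 completes the proof. ∎

Let $\tau$ be the hitting time of $n^0$ in the stability network.

**Lemma 12.**

1. *In every instance, $\max_nE_n\tau\le2|\Omega|^2z^{11}$.*
2. *In a yes-instance, $\max_nE_n\tau\le2|\Omega|^2z^{10}$.*
3. *In a no-instance, $E_{n^1}\tau\ge z^{11}/(2J|\Omega|)$.*

*Proof.* We first join each state $n$ to $n^0$ by passages of energy at most $H(n)+g$, where $g=11$ in general and $g=10$ in a yes-instance.

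If $n_J\ge N-1$, one passage of energy $-5$ suffices. Otherwise, empty the other nodes into node $J$, one node after another. While a node is being emptied, its energy exceeds its initial value by at most $5$. The energy of node $J$ is at most $5$. So all passages have energy at most $H(n)+10-\varphi_J(n_J)$. This is at most $H(n)+11$, and at most $H(n)+10$ unless $n_J=0$.

If $n_J=0$ and $n\ne n^1$, some node is overfull. Emptying that node first keeps all energies at most $H(n)+6$. If $n=n^1$ in a yes-instance, Lemma 11 gives the bound $9=H(n^1)+10$.

Next we use the standard capacity estimate; compare [11]. Fix $n\neq n^0$. Let $f(y)$ be the probability of hitting $n$ before $n^0$ from $y$. Let $t_n$ be the mean time spent in $n$ before $\tau$, starting from $n$. The function $f$ is harmonic off $\{n,n^0\}$, so
$$\frac{\alpha_N(n)}{t_n}=\frac12\sum_{y,y'}\alpha_N(y)q(y,y')\big(f(y)-f(y')\big)^2,$$
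where $q(y,y')$ are the transition rates of the stability network.

The passages above contain a path from $n$ to $n^0$ with at most $|\Omega|$ transitions, each of flow at least $\alpha_N(n)z^{-g}$. The Cauchy–Schwarz inequality gives $t_n\le2|\Omega|z^g$. From any other initial state, the mean time in $n$ before $\tau$ is at most $t_n$. Summing over $n$ proves statements 1 and 2.

In a no-instance, consider the states joined to $n^1$ by low passages. By Lemma 11, this set does not contain $n^0$. The steady-state flow out of it is at most $J|\Omega|z^{-10}/G_N$, while $\alpha_N(n^1)=z/G_N$. Hence $P_{n^1}(\tau\le t)\le tJ|\Omega|z^{-11}$, which gives statement 3. ∎

### 4.4 Back to the external queue

*Proof of Theorem 9.* We bound $L_{\rm ex}$ in the two cases.

*Yes-instances.* Optional stopping gives $u(n)-u(n^0)=E_n(D_\tau-\theta\tau)$. By (12), the departure rate before $\tau$ is at most $z^3\le\theta$. Hence $U\le\theta\max_nE_n\tau$. Lemmas 1 and 12 give
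$$L_{\rm ex}\le2^{CN}z^{14}.\tag{13}$$

*No-instances.* We first show that the SOQN is often in the fast state with a moderate backlog. Its throughput satisfies $\lambda\le z^4\pi(n=n^0)+z^3$. So $\pi(n=n^0)\ge1/(4J+8)$ by (12). The balance equations give
$$(\lambda+z^4)\,\pi(k+1,n^0)\ge\lambda\,\pi(k,n^0),$$
and $\lambda/(\lambda+z^4)\ge1/(2J+5)$. Therefore
$$\pi(n=n^0,\ k\ge121)\ge2^{-CN}.\tag{14}$$

From such a state, a departure occurs at rate $z^4$. It starts an excursion of the inner network from $n'=n^0-\mathbf e_J+\mathbf e_1$, with $k\ge120$. Couple this excursion with the stability network started in $n'$. Let $A_t$ count the arrivals; they are independent of that network. Consider the event
$$\mathcal G=\{D_t\le120+A_t/2\ \text{ for all }t\le\tau\}.$$
On $\mathcal G$, every departing customer is replaced at once until time $\tau$. So the two networks agree, and $k_t\ge A_t/2$. The area under $k$ during the excursion is thus at least $1_{\mathcal G}\,\Xi$, where
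$$\Xi=\tfrac12\int_0^\tau A_t\,dt.$$

By (12), $z^3\sqrt z\le\lambda/2$. Hence $(\sqrt z)^{D_t-A_t/2}$ is a supermartingale up to time $\tau$, and $P(\mathcal G^c)\le z^{-60}$.

Statement 1 of Lemma 12 and the Markov property give $E\tau^i\le i!\,z^{12i}$. Therefore
$$E\,\Xi^2\le\lambda^2E\tau^4+\lambda E\tau^3\le z^{60}.$$
By the Cauchy–Schwarz inequality, $E[\Xi;\mathcal G^c]\le1$.

Decomposing the stationary stability network into excursions from $n^0$ gives
$$E_{\alpha_N}\tau=\tfrac12\alpha_N(n^0)\,z^4\,E_{n'}\tau^2 .$$
By (12) and statement 3 of Lemma 12, the left-hand side is at least $2^{-CN}z^{11}$. It follows that
$$E\,\Xi=\tfrac14\lambda\,E_{n'}\tau^2\ge2^{-CN}z^{11}.$$
Excursions do not overlap. By (14), those under consideration start at rate at least $2^{-CN}z^4$. Hence
$$L_{\rm ex}\ge2^{-CN}z^4\,(E\,\Xi-1)\ge2^{-CN}z^{15}.\tag{15}$$

*The gap.* The bounds (13) and (15) differ by a factor of at least $2^{N^c-CN}$. Since $\ell=O(N^{c+2})$, this factor exceeds $2^{2\ell^{1-\gamma}}$ once $c$ is large enough in terms of $\gamma$. An approximation within $2^{\ell^{1-\gamma}}$ therefore decides the token jumping instance. ∎

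**Remark 13.** At load $1/2$, the approximation of $L_{\rm ex}$ in [6] and [18, Section 4] never exceeds $\rho/(1-\rho)=1$. So (15) shows, without any complexity assumption, that its relative error is unbounded over lines with general service rates.

## 5 Conclusion

We have studied whether the external queue of an SOQN with backordering can be approximated efficiently. For lines, the answer is positive if the service rates are non-decreasing: the lost-customers system supplies an exact prefactor, and a short simulation supplies the rest. With general rates, the problem is PSPACE-hard at load $1/2$. For other routing matrices, the positive result holds whenever $h$ is polynomially bounded.

The results have three limitations. First, the exponents in Theorem 7 are large; we have not optimised them or tested the algorithm numerically. Second, $h$ can be exponential in the input length, for example if some node is visited extremely rarely, and then our time bound is not polynomial. Third, the hard instances use service rates of exponentially different sizes. We do not know whether the dependence on $h$ can be removed, or whether the scheme can be made deterministic.

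## Appendix A Omitted proofs

*Proof of Proposition 6.* Put $Y=Nh$.

*Step 1: the initial state of the stability network matters little.* Regard the stability network as a process $(D,n)$. The argument for the kernels $S_j$ in Lemma 4 applies to it without change. It shows that, for non-decreasing $\phi$ of at most linear growth, a forced service cannot decrease the mean of the function $(D,n)\mapsto E_n\phi(D+D_t)$.

Given states $n$ and $n'$, assign a target node to each resource so that the targets form $n'$. Move each resource by forced services until it reaches its target. The number of steps for one resource has mean at most $h$ and second moment at most $2h^2$. So the number $R$ of forced departures satisfies $ER\le Y$ and $\|R\|_2\le2Y$. Optional stopping gives the stochastic inequality
$$D^{\,n}_t\le_{\rm st}R+D^{\,n'}_t,\tag{16}$$
where the superscript denotes the initial state.

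Hence $\max u-\min u\le Y$, and so $|u|\le Y$. Apply (16) to the positive part of $D_t-\theta t$, and apply it with $n,n'$ interchanged to the negative part. This gives
$$\Big|\,\|D^{\,n}_t-\theta t\|_2-\|D^{\,n'}_t-\theta t\|_2\,\Big|\le4Y.\tag{17}$$

*Step 2: a corrected queue length.* At full states put $Z=k-u(n)$. At other states put $Z=T^MZ-M$, where $M=N-|n|$. Then
$$TZ=Z+1,\qquad|Z-k|\le2Y.$$
For $k\ge1$, Step 1 with $\phi(D)=D$ gives $(I-S_j)Z\ge0$. Also, $\sum_j\nu_j(I-S_j)Z=\theta$ there.

At any state with $n_j>0$, (1) gives $(I-S_j)Z=T^{N+1}(I-S_j)Z$. Arrivals can only raise the service rates. Hence $\sum_j\nu_j(I-S_j)Z\le\theta$ at every state. Thus
$$\chi:=QZ+\theta-\lambda$$
is non-negative and vanishes for $k\ge1$. Moreover, $\pi\chi=\varepsilon\theta$.

*Step 3: the external queue is rarely empty.* Let $\phi$ be the convex non-decreasing function that vanishes on $(-\infty,-2Y]$ and has $\phi''=1_{[-2Y,\,2Y+1]}$. Convexity and $TZ=Z+1$ give
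$$Q\phi(Z)\ge\phi'(Z)\,QZ+\lambda\big(\phi(Z+1)-\phi(Z)-\phi'(Z)\big)\ge-(4Y+1)\varepsilon\theta+\tfrac\lambda2\,1_{\{k=0\}}.$$
Taking steady-state means, we obtain
$$\pi(k=0)\le20Y\varepsilon.\tag{18}$$

*Step 4: the second moment identity.* Let $\Gamma=Q(Z^2)-2Z\,QZ$ be the quadratic variation rate of $Z$. From $\pi Q(Z^2)=0$ we get
$$\pi\Gamma=2\varepsilon\theta\,\pi Z-2\pi(\chi Z).$$
Since $|Z|\le2Y$ wherever $\chi>0$, it follows that
$$\Big|\varepsilon L_{\rm ex}-\frac{\pi\Gamma}{2\theta}\Big|\le4Y\varepsilon.\tag{19}$$

*Step 5: replacing $\pi$ by $\alpha_N$.* For $k\ge1$ we have $\Gamma=\lambda+\Gamma_0(n)$, where $\Gamma_0$ is the quadratic variation rate of $D+u$ in the stability network. Define $\sigma^2=\alpha_N\Gamma_0/\theta$. Fix $a\ge1$ and $t=a/\theta$, and put
$$v(n)=E_n\int_0^t\Gamma_0(n_s)\,ds=E_n\big(D_t+u(n_t)-u(n)-\theta t\big)^2 .$$

The stability network makes on average at most $h(N+E_nD_t)\le h(a+3Y)$ transitions by time $t$. Each changes $D+u$ by at most $Y+1$. So $v(n)\le CY^4a$.

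By (17), $\sqrt v$ varies by at most $6Y$ over all states. Since $\alpha_Nv=a\sigma^2$, we obtain
$$|v(n)-a\sigma^2|\le CY^3\sqrt a\qquad\text{for all }n.\tag{20}$$

Now couple the stationary SOQN with the stability network until $k$ first equals $0$. If $k=0$ initially, start the stability network in an arbitrary state. The set $\{k=0\}$ is entered as often as it is left, so it is entered at rate at most $\lambda\,\pi(k=0)$. By (18), the coupling ends by time $t$ with probability at most $40Ya\varepsilon$.

After that moment, each process contributes at most $CY^4a$ to the mean integral of its quadratic variation rate. For the SOQN this holds because at most $N+a$ customers are involved on average, and the jumps of $Z$ are at most $4Y+1$.

Since $t\,\pi\Gamma=E_\pi\int_0^t\Gamma\,ds$, estimate (20) now gives
$$\Big|\frac{\pi\Gamma}\theta-\rho-\sigma^2\Big|\le C\Big(\frac{Y^3}{\sqrt a}+Y^5a\varepsilon\Big).$$
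Choose $a=\varepsilon^{-2/3}$ and combine this with (19). ∎
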